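\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{D_{\mathrm{KL}}^{\pi}}
\newcommand{\E}{\mathbb E}
\newcommand{\w}{\mathbf w}
\newcommand{\MI}{\mathcal I}
\newcommand{\br}[1]{\llbracket #1\rrbracket}
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}

\title{The minimax gap and sparse equilibria for factorizing\\ the powers of a reversible Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much information is lost when one factorizable transition matrix has to approximate many powers of a reversible Markov chain at once. Let $\mathcal F$ be the class of matrices that factorize over $m$ blocks of coordinates, and let $P_1,\ldots,P_n$ be mixtures of $I,P,\ldots,P^T$. The quantity of interest is the gap
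\[
\Gamma=\min_{Q\in\mathcal F}\max_{i}\D(P_i\|Q)-\max_{i}\min_{Q\in\mathcal F}\D(P_i\|Q)
\]
in the factorization game of Lai and Choi. For blocks of $k$ binary coordinates, we prove that its supremum over reversible chains is
\[
m\ln\min\Big\{T,\ \frac{k}{\ln k}+\sqrt{k\ln T},\ k\Big\}+O(m),
\]
uniformly in $m$, $k$ and $T$. Lazy chains obey a different sharp law, and non-reversible chains can have gap $mk\ln2$. The upper bounds come from a sharp finite-horizon form of the Rota--Stein maximal inequality. The same laws give the number of matrices needed in an approximate mixed equilibrium, which we compute by a best-response algorithm. In contrast, an exact equilibrium can require exponentially many powers.
\end{abstract}

\section{Introduction}

A Markov chain on a product space $\mathcal X=\mathcal X^{(1)}\times\cdots\times\mathcal X^{(d)}$ can be simplified by letting blocks of coordinates evolve independently. Lai and Choi \cite{LC} seek one such simplification that is good for every member of a family of transition matrices, and they formulate this as a game. All the families in their experiments consist of powers and lazy versions of a single reversible chain, such as $\{P,P^2,P^4,P^8,P^{16}\}$. For these families the only uncertainty is the number of steps that the chain has taken. This paper asks how much that uncertainty can cost, and whether it forces the sparse optimal weights seen in those experiments.

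\paragraph{Related works.}
Three lines of work are relevant. The first is minimax approximation in KL divergence. The information projection onto factorizable chains is studied in \cite{CWW}, and \cite{LC} proves that the factorization game has a mixed equilibrium, in the spirit of \cite{Haussler,CW}. The two pure-strategy values are defined in \cite{LC}, but their difference is not estimated. We estimate it through a normalized pointwise maximum, a device due to Shtarkov \cite{Shtarkov}.

The second is maximal inequalities for reversible chains \cite{Stein,Rota,Starr}. The closest result is Proposition 1.5 of Norris, Peres and Zhai \cite{NPZ}, which gives $\sum_y\sup_tP^t(x,y)\le 2e\max\{1,\ln(1/\pi(x))\}$. Our upper bound for an unrestricted horizon is a consequence of this classical circle of ideas. What we add to it is the sharp dependence on the horizon.

The third is the control of a chain's motion by entropy. Shkolnikov \cite{Shkolnikov} bounds the number of time scales on which a reversible chain moves, by writing an entropy increment as a divergence between forward and backward transitions. Nishiyama and Hasegawa \cite{NH} bound the temporal Fisher information of a continuous-time chain by $\Sigma(t)/(2t^2)$, where $\Sigma(t)$ is the entropy production. Our estimate for lazy chains adapts the perturbation of rates used in \cite{NH}. The resulting maximal inequality is false without laziness, so general chains need another argument.

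The rest of this section describes the results in the order in which they are proved.

\paragraph{Problem setup.}
Notation is collected in Section \ref{sec:prelim}. Given a partition $\mathbf S=(S_1,\ldots,S_m)$ of $\br d=\{1,\ldots,d\}$ and a family $\mathcal B=\{P_1,\ldots,P_n\}$ of $\pi$-stationary matrices, put
\[
\overline v=\min_{Q\in\mathcal F}\max_{i}\D(P_i\|Q),\qquad
\underline v=\max_{i}\min_{Q\in\mathcal F}\D(P_i\|Q),\qquad
\Gamma=\overline v-\underline v,
\]
where $\mathcal F$ is the class of $\mathbf S$-factorizable matrices. Thus $\underline v$ is the worst loss caused by factorization when the member of $\mathcal B$ is known, and the \emph{minimax gap} $\Gamma\ge0$ is the extra cost of not knowing it. We call $\mathcal B$ a \emph{$(P,T)$-family} if it lies in the convex hull of $I,P,\ldots,P^T$. For $h\ge3$ and $T\ge1$, define
\[
\Phi(h,T)=\min\Big\{T,\ \frac{h}{\ln h}+\sqrt{h\ln T},\ h\Big\},\qquad
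\Psi(h,T)=\min\Big\{\sqrt{h\ln(1+T/h)},\ h\Big\}.
\]
Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and universal.

\paragraph{A finite-horizon maximal inequality.}
In Section \ref{sec:maximal} we prove that if $P$ is reversible and $u\le e^\ell$ is a probability density, with $\ell\ge3$, then
\[
\Big\|\max_{0\le t\le T}P^tu\Big\|_{L^1(\pi)}\le C\,\Phi(\ell,T).
\]
For lazy $P$ one can replace $\Phi$ by $\Psi$. The classical bound is $C\ell$.

\paragraph{The minimax gap.}
In Section \ref{sec:gap} we deduce that every $(P,T)$-family with $P$ reversible satisfies
\[
\Gamma\le\sum_{j=1}^m\ln\Phi\big(3+H(\pi^{(S_j)}),T\big)+Cm,
\]
again with $\Psi$ in the lazy case. The law $\pi$ need not be a product, the blocks need not evolve as Markov chains, and no mixing assumption is made.

\paragraph{Algorithm.}
Section \ref{sec:alg} gives a best-response algorithm that adds one matrix per round. For a reversible $(P,T)$-family on $\{0,1\}^d$, it finds an $\epsilon$-equilibrium supported on $O(d/\epsilon)$ matrices for $0<\epsilon\le1$, whatever $n$, $T$ and $\mathbf S$ are.

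\paragraph{Examples.}
Section \ref{sec:ex} contains matching lower bounds. For $m$ blocks of $k\ge3$ binary coordinates, the suprema over all $\pi$, $P$ and $(P,T)$-families are
\begin{equation}\label{eq:main}
\sup_{P\text{ reversible}}\Gamma=m\ln\Phi(k,T)+O(m),\qquad
\sup_{P\text{ lazy, reversible}}\Gamma=m\ln\Psi(k,T)+O(m).
\end{equation}
For large $k$, the first law has four regimes:
\[
\frac1m\sup\Gamma=O(1)+
\begin{cases}
\ln T,& T\le k/\ln k,\\
\ln k-\ln\ln k,& k/\ln k\le T\le e^{k/\ln^2k},\\
\frac12\ln k+\frac12\ln\ln T,& e^{k/\ln^2k}\le T\le e^k,\\
\ln k,& T\ge e^k.
\end{cases}
\]
In particular, the cost stalls from a sublinear horizon up to a nearly exponential one, and then grows again. The worst-case number of matrices needed for an accuracy of one nat per block is of order $\Phi(k,T)$, or $\Psi(k,T)$ for lazy chains. Exact optimal weights, however, can need $2^{k-1}+1$ nonzero entries.

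\section{Preliminaries}\label{sec:prelim}

\subsection{Factorizable chains and the dual objective}

The space $\mathcal X$ is finite, $\pi$ has full support, and the blocks $S_j$ are nonempty. For $S\subseteq\br d$, we write $x^{(S)}\in\mathcal X^{(S)}$ for the restriction of $x$ to $S$, and $\pi^{(S)}$ for the marginal of $\pi$. Let $P$ be $\pi$-stationary, $X\sim\pi$ and $Y\sim P(X,\cdot)$. The \textbf{keep-$S$-in matrix} and the \textbf{entropy rate} of $P$ are
\[
P^{(S)}(a,b)=\mathbb P\big(Y^{(S)}=b\mid X^{(S)}=a\big),\qquad H(P)=H(Y\mid X).
\]
The class $\mathcal F$ consists of all tensor products $Q_1\otimes\cdots\otimes Q_m$, where $Q_j$ is a transition matrix on $\mathcal X^{(S_j)}$. The \textbf{KL divergence} is
\[
\D(P\|Q)=\sum_{x,y}\pi(x)P(x,y)\ln\frac{P(x,y)}{Q(x,y)}.
\]
Terms with zero weight are omitted from all sums. We call $P$ \textbf{reversible} if $\pi(x)P(x,y)$ is symmetric in $x,y$, and \textbf{lazy} if $P(x,x)\ge1/2$ for all $x$.

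Let $\mathcal S_n$ be the probability simplex, with vertices $\mathbf e_1,\ldots,\mathbf e_n$, and let $\overline P(\w)=\sum_iw_iP_i$. The \textbf{dual objective} is
\begin{equation}\label{eq:f}
f(\w)=\sum_iw_i\D\big(P_i\,\big\|\otimes_j\overline P(\w)^{(S_j)}\big)
=\sum_jH\big(\overline P(\w)^{(S_j)}\big)-\sum_iw_iH(P_i).
\end{equation}
The second expression shows that $f$ is jointly continuous in $\w$ and the matrices $P_i$. We use the following facts from \cite{LC}.

\begin{theorem}[Lai and Choi {\cite[Lemma 2.1 and Theorem 3.2]{LC}}]\label{thm:LC}
For every $\w\in\mathcal S_n$,
\[
f(\w)=\min_{Q\in\mathcal F}\sum_iw_i\D(P_i\|Q).
\]
In particular, $\underline v=\max_if(\mathbf e_i)$. Moreover, $\overline v=\max_{\w\in\mathcal S_n}f(\w)$.
\end{theorem}

\subsection{Two information-theoretic lemmas}

We write $\MI(\cdot\,;\cdot)$ for mutual information and $\|\w\|_0$ for the number of nonzero entries of $\w$.

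\begin{lemma}\label{lem:MI}
Let $\iota\sim\w$ and $X\sim\pi$ be independent, and let $Y\sim P_\iota(X,\cdot)$. Then
\[
\sum_j\MI\big(\iota;X^{(S_j)},Y^{(S_j)}\big)\le f(\w)\le\underline v+m\ln\|\w\|_0 .
\]
\end{lemma}

\begin{proof}
Since $\iota$ and $X$ are independent, $\MI(\iota;X^{(S)},Y^{(S)})=H(\overline P(\w)^{(S)})-\sum_iw_iH(P_i^{(S)})$. By \eqref{eq:f},
\[
f(\w)=\sum_iw_if(\mathbf e_i)+\sum_j\MI\big(\iota;X^{(S_j)},Y^{(S_j)}\big).
\]
The first sum lies in $[0,\underline v]$, and each term of the second is at most $H(\iota)\le\ln\|\w\|_0$.
\end{proof}

\begin{lemma}\label{lem:est}
Let $U$ be an integer-valued random variable, and let $\widehat U$ be an integer-valued function of an observation $O$. Then $H(U\mid O)\le\ln3+2\,\E\ln(1+|U-\widehat U|)$.
\end{lemma}

\begin{proof}
We have $H(U\mid O)\le H(U-\widehat U)$. Apply Gibbs' inequality with the weights $\frac13(1+|z|)^{-2}$, $z\in\mathbb Z$, whose sum is less than one.
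\end{proof}

\section{A finite-horizon maximal inequality}\label{sec:maximal}

In this section $P$ is reversible, and norms and inner products are taken with respect to $\pi$. A \textbf{density} is a function $u\ge0$ with $\|u\|_1=1$. We put
\[
u_t=P^tu,\qquad \kappa_t=\sum_x\pi(x)u_t(x)\ln u_t(x).
\]
By Jensen's inequality, $\kappa_0\ge\kappa_1\ge\cdots\ge0$.

The idea of the first lemma is that a shift in the final time can be produced by perturbing any one of the earlier transitions. These perturbations are martingale differences, so their average is small.

\begin{lemma}[Increments in terms of entropy]\label{lem:inc}
Let $u$ be a density, let $0\le s<t$ be integers, and put $\sigma=\kappa_s-\kappa_t$.
\begin{enumerate}
\item For every $R\ge1$,
\[
(t-s)\,\|u_{t+1}-u_{t-1}\|_1\le2\sqrt{R\sigma}+\frac{4\sigma}{\ln(1+R)}.
\]
\item If $P$ is lazy, then $(t-s)\,\|u_t-u_{t-1}\|_1\le\min\{2\sqrt\sigma,\sqrt{t-s}\}$.
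\end{enumerate}
\end{lemma}

\begin{proof}
Let $(X_r)$ be the chain started from the law $u\pi$, with natural filtration $(\mathcal G_r)$. By reversibility, $X_r$ has law $u_r\pi$.

We begin with item 1. For $s\le r<t$, define
\[
\xi_r=\frac{u_r(X_{r+2})}{u_{r+1}(X_{r+1})}-1 .
\]
The denominator is almost surely positive, $\xi_r\ge-1$, and $\E[\xi_r\mid\mathcal G_{r+1}]=0$. If $u_{r+1}(x)=0$, then $P(x,y)u_r(y)=0$ for every $y$. Hence, for any function $F$,
\begin{equation}\label{eq:tilt}
\E\big[(1+\xi_r)F(X_{r+1},X_{r+2})\big]=\sum_{x,y}\pi(x)P(x,y)u_r(y)F(x,y).
\end{equation}
Taking $F(x,y)=P^{t-1-r}g(y)$ and using the Markov property gives
\[
\E[\xi_r\,g(X_{t+1})]=\langle u_{t-1}-u_{t+1},g\rangle
\]
for every $g$. The right side does not depend on $r$. Summing over $r$ with $g=\operatorname{sign}(u_{t-1}-u_{t+1})$, we obtain
\begin{equation}\label{eq:mart}
(t-s)\,\|u_{t+1}-u_{t-1}\|_1\le\E\Big|\sum_{r=s}^{t-1}\xi_r\Big|.
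\end{equation}

Let $\phi(z)=(1+z)\ln(1+z)-z\ge0$. Taking $F(x,y)=\ln(u_r(y)/u_{r+1}(x))$ in \eqref{eq:tilt} gives $\E\phi(\xi_r)=\kappa_r-\kappa_{r+1}$, which is a one-step form of the entropy identity of \cite{Shkolnikov}. Since $\phi''(z)=1/(1+z)$, we have $z^2\le4R\,\phi(z)$ on $[-1,R]$. Since $\phi'$ is concave, $\phi(z)\ge\frac z2\ln(1+z)$ for $z\ge0$. Therefore
\[
\sum_r\E\big[\xi_r^2\mathbf 1_{\{\xi_r\le R\}}\big]\le4R\sigma,\qquad
\sum_r\E\big[\xi_r\mathbf 1_{\{\xi_r>R\}}\big]\le\frac{2\sigma}{\ln(1+R)}.
\]
Split $\xi_r$ into these two parts, and subtract from each its conditional mean given $\mathcal G_{r+1}$. By orthogonality, the sum of the first centered parts has $L^2$ norm at most $2\sqrt{R\sigma}$. The sum of the second has $L^1$ norm at most $4\sigma/\ln(1+R)$. With \eqref{eq:mart}, this proves item 1.

For item 2 we use the perturbation of \cite{NH} and compensate for it on the diagonal. Fix $r$, write $v=u_r$ and $\mu(x,y)=\pi(x)P(x,y)$, and set
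\[
\theta(x,y)=\frac{v(x)-v(y)}{v(x)+v(y)}\quad(x\ne y),\qquad
\theta(x,x)=-\frac1{P(x,x)}\sum_{y\ne x}P(x,y)\theta(x,y),
\]
with $0/0=0$. Then $\zeta_r=\theta(X_r,X_{r+1})$ satisfies $\E[\zeta_r\mid\mathcal G_r]=0$, and laziness gives $|\zeta_r|\le1$. By the symmetry of $\mu$,
\[
\E\big[\zeta_r\mathbf 1_{\{X_{r+1}=y\}}\big]
=\sum_{x\ne y}\mu(x,y)\big(v(x)\theta(x,y)-v(y)\theta(y,x)\big)
=\pi(y)\,(Pv-v)(y).
\]
Thus $\E[\zeta_rg(X_t)]=\langle u_t-u_{t-1},g\rangle$ for $s\le r<t$. Arguing as for \eqref{eq:mart},
\[
(t-s)\,\|u_t-u_{t-1}\|_1\le\Big(\sum_{r=s}^{t-1}\E\zeta_r^2\Big)^{1/2}.
\]

It remains to show that $\E\zeta_r^2\le4(\kappa_r-\kappa_{r+1})$. Cauchy--Schwarz and laziness give $P(x,x)\theta(x,x)^2\le\sum_{y\ne x}P(x,y)\theta(x,y)^2$. Laziness also gives $P(x,y)\le P^2(x,y)$ for $x\ne y$. Hence
\begin{align*}
\E\zeta_r^2&\le2\sum_{x\ne y}\mu(x,y)v(x)\theta(x,y)^2
=\sum_{x\ne y}\mu(x,y)\frac{(v(x)-v(y))^2}{v(x)+v(y)}\\
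&\le2\sum_{x,y}\pi(x)P^2(x,y)\big(\sqrt{v(x)}-\sqrt{v(y)}\big)^2
=4\sum_z\pi(z)\operatorname{Var}_{P(z,\cdot)}(\sqrt v).
\end{align*}
The last sum is at most $\kappa_r-\kappa_{r+1}$, an observation of Miclo \cite{Miclo}. Indeed, every probability measure $\rho$ satisfies $\operatorname{Var}_\rho(\sqrt v)\le\rho(v\ln v)-\rho(v)\ln\rho(v)$. To see this, normalize $\rho(v)=1$ and note that $\rho(v\ln v)\ge2\rho(v-\sqrt v)\ge1-\rho(\sqrt v)^2$. Now take $\rho=P(z,\cdot)$ and average over $z\sim\pi$.
\end{proof}

For the rest of the section, $u$ is a density with $u\le e^\ell$, where $\ell\ge3$. In particular, $\kappa_0\le\ell$.

\begin{corollary}\label{cor:length}
We have
\begin{equation}\label{eq:early}
\sum_{1\le t\le3\ell^4}\|u_{t+1}-u_{t-1}\|_1\le\frac{C\ell}{\ln\ell}.
\end{equation}
If $P$ is lazy, then for every $T\ge1$,
\begin{equation}\label{eq:lazylength}
\sum_{t=1}^T\|u_t-u_{t-1}\|_1\le C\sqrt{\ell\ln(1+T/\ell)}.
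\end{equation}
\end{corollary}

\begin{proof}
For $i\ge1$ let $\sigma_i=\kappa_{2^{i-1}}-\kappa_{2^{i+1}}$, so that $\sum_i\sigma_i\le2\ell$. For $t\in[2^i,2^{i+1})$ we apply Lemma \ref{lem:inc} with $s=2^{i-1}$. Then $t-s\ge2^{i-1}$ and $\sigma\le\sigma_i$.

In \eqref{eq:early}, the term $t=1$ is at most $2$. The $i$th dyadic interval contributes at most $4\sqrt{R\sigma_i}+8\sigma_i/\ln(1+R)$, and there are $L\le C\ln\ell$ such intervals. By Cauchy--Schwarz the total is at most
\[
2+4\sqrt{2RL\ell}+\frac{16\ell}{\ln(1+R)}.
\]
The choice $R=\sqrt\ell$ proves \eqref{eq:early}.

In \eqref{eq:lazylength}, item 2 of Lemma \ref{lem:inc} with $s=0$ bounds the $t$th term by $t^{-1/2}$. So the terms with $t\le\ell$ contribute at most $2\sqrt{\min\{T,\ell\}}$. If $T>\ell$, the other terms meet at most $2+\log_2(T/\ell)$ dyadic intervals, and the $i$th interval contributes at most $4\sqrt{\sigma_i}$. Their total is at most $4\sqrt{2\ell(2+\log_2(T/\ell))}$.
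\end{proof}

After time $\ell^4$ we shall compare a general chain with a lazy one. The error is controlled by second differences.

\begin{lemma}\label{lem:second}
For every $j\ge1$, we have $\|P^{2j}(P^2-I)^2u\|_1\le C\ell(\ell+\ln j)/j^2$.
\end{lemma}

\begin{proof}
Let $A=P^{j-1}(P^2-I)$. Item 1 of Lemma \ref{lem:inc}, with $s=0$, $t=j$ and $R=1$, gives $\|Au\|_1\le(1+7\kappa_0)/j\le8\ell/j$. Suppose now that $0\le g\le e^\ell$ and $a=\|g\|_1>0$. The same estimate for the density $g/a$ gives
\[
\|Ag\|_1\le\frac aj\Big(1+7\ell+7\ln\frac1a\Big)\le\frac7j\Big(a(1+\ell+\ln j)+\frac1j\Big),
\]
where we used $a\ln\frac1{aj}\le\frac1j$. Since $Au$ is a difference of two functions with values in $[0,e^\ell]$, this applies to its positive and negative parts. Hence $\|A^2u\|_1\le C\ell(\ell+\ln j)/j^2$. Finally, $P^{2j}(P^2-I)^2=P^2A^2$, and $P$ is a contraction of $L^1$.
\end{proof}

\begin{theorem}[Finite-horizon maximal inequality]\label{thm:max}
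Let $P$ be reversible, let $u\le e^\ell$ be a density with $\ell\ge3$, and let $T\ge1$.
\begin{enumerate}
\item We have $\|\max_{0\le t\le T}P^tu\|_1\le C\,\Phi(\ell,T)$.
\item If $P$ is lazy, then $\|\max_{0\le t\le T}P^tu\|_1\le C\,\Psi(\ell,T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The norm is trivially at most $T+1$. Since $Pu$ satisfies the same hypotheses as $u$, any bound for the maximum over even times gives twice that bound for all times.

We first recall Rota's argument \cite{Rota} for the bound $C\ell$. Let $(Y_r)$ be the stationary chain. By reversibility, $u_r(Y_r)$ is a reverse martingale. It has mean one and values in $[0,e^\ell]$, and $u_{2r}(Y_0)=\E[u_r(Y_r)\mid Y_0]$. Doob's inequality gives
\[
\Big\|\max_{2r\le T}u_{2r}\Big\|_1\le\E\max_{2r\le T}u_r(Y_r)\le\int_0^{e^\ell}\min\{1,1/z\}\,dz=1+\ell .
\]
Item 2 follows from this bound and \eqref{eq:lazylength}, because $\max_{t\le T}u_t\le u+\sum_{t=1}^T|u_t-u_{t-1}|$ and $\Psi\ge c$.

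For item 1, it remains to prove that
\begin{equation}\label{eq:goal}
\sum_{r\ge0:\,2r+2\le T}\|u_{2r+2}-u_{2r}\|_1\le C\Big(\frac{\ell}{\ln\ell}+\sqrt{\ell\ln T}\Big).
\end{equation}
The terms with $r<\ell^4$ are covered by \eqref{eq:early}. For the others we use a binomial time change, as in the comparison of lazy and averaged chains in \cite{HP}. Put $g=(P^2-I)u$ and $W=(I+P^2)/2$, which is lazy and reversible. Then
\[
u_{2r+2}-u_{2r}=P^{2r}g,\qquad
2(W^{2r+1}u-W^{2r}u)=W^{2r}g=\E\,P^{2B}g,
\]
where $B\sim\operatorname{Bin}(2r,1/2)$.

On the event $B\ge r/2$, the difference $P^{2B}g-P^{2r}g$ telescopes into $|B-r|$ terms $\pm P^{2j}(P^2-I)^2u$ with $r/2\le j\le2r$. The complementary event has probability at most $e^{-r/4}$ by Hoeffding's inequality. Since $\E|B-r|\le\sqrt r$ and $\|g\|_1\le2$, Lemma \ref{lem:second} yields
\[
\|P^{2r}g-W^{2r}g\|_1\le\frac{C\ell(\ell+\ln r)}{r^{3/2}}+4e^{-r/4}.
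\]
The sum of the right side over $r\ge\ell^4$ is at most $C$. By \eqref{eq:lazylength} applied to $W$, the sum of $\|W^{2r}g\|_1$ over $2r+2\le T$ is at most $C\sqrt{\ell\ln T}$. This proves \eqref{eq:goal}.
\end{proof}

\section{The minimax gap}\label{sec:gap}

For any family $\mathcal B$, define the \textbf{envelope} of the $j$th block and its \textbf{Shtarkov sum} by
\[
M_j(a,b)=\max_iP_i^{(S_j)}(a,b),\qquad Z_j=\sum_{a,b}\pi^{(S_j)}(a)M_j(a,b).
\]
Clearly $1\le Z_j\le n$. For $\w\in\mathcal S_n$ and $\alpha\in(0,1]$, let $z_j(a)$ be the sum of row $a$ of the matrix $(1-\alpha)\overline P(\w)^{(S_j)}+\alpha M_j$. Dividing each row by its sum gives a transition matrix $Q_j$, and we set
\[
Q(\w,\alpha)=Q_1\otimes\cdots\otimes Q_m\in\mathcal F .
\]
The next lemma is used here with $\alpha=1$, and in Section \ref{sec:alg} with general $\alpha$.

\begin{lemma}\label{lem:step}
For every $i\in\br n$, $\w\in\mathcal S_n$ and $\alpha\in(0,1]$,
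\[
f\big((1-\alpha)\w+\alpha\mathbf e_i\big)\ge(1-\alpha)f(\w)+\alpha\,\D\big(P_i\|Q(\w,\alpha)\big)-\alpha\sum_j\ln\big(1+\alpha(Z_j-1)\big).
\]
\end{lemma}

\begin{proof}
Let $\w'=(1-\alpha)\w+\alpha\mathbf e_i$ and $Q'=\otimes_j\overline P(\w')^{(S_j)}$. By Theorem \ref{thm:LC},
\[
f(\w')=(1-\alpha)\sum_lw_l\D(P_l\|Q')+\alpha\D(P_i\|Q')\ge(1-\alpha)f(\w)+\alpha\D(P_i\|Q').
\]
Since $P_i^{(S_j)}\le M_j$ entrywise, we have $\overline P(\w')^{(S_j)}(a,b)\le z_j(a)Q_j(a,b)$. Therefore
\[
\D(P_i\|Q')\ge\D\big(P_i\|Q(\w,\alpha)\big)-\sum_j\sum_a\pi^{(S_j)}(a)\ln z_j(a).
\]
The mean of $z_j$ under $\pi^{(S_j)}$ is $1+\alpha(Z_j-1)$, so Jensen's inequality completes the proof.
\end{proof}

\begin{theorem}[Upper bound on the minimax gap]\label{thm:gap}
Let $h_j=3+H(\pi^{(S_j)})$.
\begin{enumerate}
\item Every family satisfies $\Gamma\le\sum_j\ln Z_j$.
\item If $\mathcal B$ is a $(P,T)$-family with $P$ reversible, then $Z_j\le C\,\Phi(h_j,T)$. Consequently,
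\[
\Gamma\le\sum_j\ln\Phi(h_j,T)+Cm .
\]
\item If $P$ is also lazy, then item 2 holds with $\Psi$ in place of $\Phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
The matrix $Q^\circ=Q(\w,1)$ does not depend on $\w$. By Lemma \ref{lem:step}, for every $i$,
\[
\D(P_i\|Q^\circ)\le f(\mathbf e_i)+\sum_j\ln Z_j\le\underline v+\sum_j\ln Z_j .
\]
This proves item 1.

For item 2, fix $S=S_j$ and let $A_b=\{x:x^{(S)}=b\}$. Each $P_i$ is a mixture of $I,\ldots,P^T$, so
\[
\pi^{(S)}(a)P_i^{(S)}(a,b)=\sum_{x\in A_a}\pi(x)P_i\mathbf 1_{A_b}(x)\le\sum_{x\in A_a}\pi(x)\max_{0\le t\le T}P^t\mathbf 1_{A_b}(x).
\]
Apply Theorem \ref{thm:max} to the density $\mathbf 1_{A_b}/\pi^{(S)}(b)$ with $\ell_b=3-\ln\pi^{(S)}(b)$. This gives
\[
Z_j\le\sum_b\Big\|\max_{0\le t\le T}P^t\mathbf 1_{A_b}\Big\|_1\le C\sum_b\pi^{(S)}(b)\,\Phi(\ell_b,T).
\]
On $[3,\infty)$, the function $\Phi(h,T)$ is non-decreasing in $h$, while $\Phi(h,T)/h$ is non-increasing. Hence $\Phi(\ell_b,T)\le(1+\ell_b/h_j)\Phi(h_j,T)$. The mean of $\ell_b$ is $h_j$, so the last sum is at most $2\Phi(h_j,T)$. The function $\Psi$ has the same two monotonicity properties, which proves item 3.
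\end{proof}

\begin{remark}
On $\{0,1\}^d$, Theorem \ref{thm:gap} and concavity give $\Gamma\le m\ln(d/m)+Cm$ for every partition into $m$ blocks and every horizon. This applies to the optimization over partitions in \cite[Section 6]{LC}. For a reversible $(P,T)$-family, restricting the inner weights to the vertices of the simplex changes the optimal value by at most this amount.
\end{remark}

\section{A sparse best-response algorithm}\label{sec:alg}

Every pair $(Q,\w)\in\mathcal F\times\mathcal S_n$ satisfies $f(\w)\le\overline v\le\max_i\D(P_i\|Q)$. We call the pair an \textbf{$\epsilon$-equilibrium} if the two outer terms differ by at most $\epsilon$.

Algorithm \ref{alg} follows the pattern of conditional gradient and greedy mixture methods \cite{Jaggi,LB}, from which we take the step sizes. The usual conditional gradient analysis needs a curvature bound, but the derivatives of $f$ can be infinite on the boundary of the simplex. We avoid this difficulty by adding a small multiple of the envelope before taking a best response.

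\begin{algorithm}[ht]
\caption{Best response with an envelope}\label{alg}
\Input{The family $\mathcal B$, the law $\pi$, the partition $\mathbf S$, and a number of rounds $N$.}
\Output{A matrix $\widehat Q\in\mathcal F$ and weights $\w^{(N)}\in\mathcal S_n$.}
$\w^{(0)}\gets\mathbf e_1$\;
\For{$r=1,\ldots,N$}{
$\alpha_r\gets2/(r+1)$ and $\widehat Q_r\gets Q(\w^{(r-1)},\alpha_r)$\;
choose $i_r$ maximizing $\D(P_i\|\widehat Q_r)$, and let $V_r$ be the maximum\;
$\w^{(r)}\gets(1-\alpha_r)\w^{(r-1)}+\alpha_r\mathbf e_{i_r}$\;
}
\Return $\w^{(N)}$ and a matrix $\widehat Q=\widehat Q_r$ with the smallest $V_r$.
\end{algorithm}

\begin{theorem}[Convergence and sparsity of Algorithm \ref{alg}]\label{thm:alg}
For every family, $\|\w^{(N)}\|_0\le N$, and $(\widehat Q,\w^{(N)})$ is an $\epsilon$-equilibrium with
\[
\epsilon=\frac4{N+1}\sum_j(Z_j-1).
\]
For a $(P,T)$-family with $P$ reversible, $\epsilon\le\frac CN\sum_j\Phi(h_j,T)$, which is at most $Cd/N$ on $\{0,1\}^d$. If $P$ is lazy, then $\Phi$ can be replaced by $\Psi$.
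\end{theorem}

\begin{proof}
Since $\alpha_1=1$, the vector $\w^{(N)}$ is supported on $i_1,\ldots,i_N$. Put $Z=\sum_j(Z_j-1)$ and $f_r=f(\w^{(r)})$. Lemma \ref{lem:step} gives $f_r\ge(1-\alpha_r)f_{r-1}+\alpha_rV_r-\alpha_r^2Z$. Multiplying by $r(r+1)/2$, we get
\[
\frac{r(r+1)}2f_r\ge\frac{(r-1)r}2f_{r-1}+rV_r-2Z .
\]
Summing over $r\le N$ yields $f_N\ge\min_rV_r-4Z/(N+1)$. The remaining claims follow from Theorem \ref{thm:gap}.
\end{proof}

\begin{remark}
The projected subgradient method of \cite{LC} has the guarantee $\sqrt{nB/N}$, where $B$ is defined through a supremum of log-likelihood ratios over $\mathcal S_n$. That supremum can be infinite. This happens when $P$ is a single-spin-flip chain with all flips allowed, $P,P^2\in\mathcal B$, and some block has two coordinates. The bound in Theorem \ref{thm:alg} is always finite.
\end{remark}

\section{Extremal examples}\label{sec:ex}

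\subsection{Two chains that record the elapsed time}

Let $(X_t)$ be a stationary chain with transition matrix $G$, and let $\tau$ be an independent random time. We write $\MI(G,\tau)=\MI(\tau;X_0,X_\tau)$.

We use the theorem of Erd\H os and Sachs \cite{ES} in the following form: for $\Delta\ge3$ and $g\ge3$, there is a $\Delta$-regular graph with girth at least $g$ and at most $4\Delta^{g-1}$ vertices.

\begin{lemma}[Random walk on a graph of large girth]\label{lem:girth}
For $k\ge3$ and $T\ge1$, there are a reversible $G$ on $\{0,1\}^k$ and a random time $\tau\in\br T$ such that
\[
\MI(G,\tau)\ge\ln\min\{T,k/\ln k\}-C.
\]
\end{lemma}

\begin{proof}
We may assume $k\ge6$. Let $q\le T$ be the largest positive integer with $4(q+2)^{2q}\le2^k$. Then $q\ge c\min\{T,k/\ln k\}$. Choose a $(q+2)$-regular graph of girth at least $2q+1$ whose vertex set $V$ has at most $2^k$ elements. Let $G_0$ be its simple random walk, started uniformly, and let $\tau$ be uniform on $\br q$.

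By the girth condition, each of the first $q$ steps changes the distance from $X_0$ by $\pm1$, and decreases it with probability at most $1/(q+2)$. Hence $\E|\tau-\operatorname{dist}(X_0,X_\tau)|\le2$. Lemma \ref{lem:est} gives $\MI(G_0,\tau)\ge\ln q-C$.

To pass to $\{0,1\}^k$, choose a surjection $\varphi:\{0,1\}^k\to V$ and put
\[
G(x,y)=\frac{G_0(\varphi(x),\varphi(y))}{|\varphi^{-1}(\varphi(y))|}.
\]
This matrix is reversible for the law proportional to $1/|\varphi^{-1}(\varphi(x))|$, and $\varphi(X_t)$ is the stationary walk $G_0$. Thus $\MI(G,\tau)\ge\MI(G_0,\tau)$.
\end{proof}

\begin{lemma}[Random scan with several time scales]\label{lem:scan}
For $k\ge3$ and $T\ge1$, there are a symmetric $G$ on $\{0,1\}^k$ with $G(x,x)\ge3/4$ for all $x$, and a random time $\tau\in\br T$, such that $\MI(G,\tau)\ge\ln\Psi(k,T)-C$ under the uniform stationary law.
\end{lemma}

\begin{proof}
We may assume $T\ge8$. Put
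\[
L=\min\Big\{k,\ \max\Big\{1,\Big\lfloor\log_2\frac T{4k}\Big\rfloor\Big\}\Big\},\qquad
s=\Big\lfloor\sqrt{\min\{k/L,\,T/8\}}\Big\rfloor .
\]
Then $s\ge1$, $Ls^2\le k$ and $2^{L+2}s^2\le T$. If $T\le8k$, then $Ls\ge c\sqrt T$. If $T>8k$, then $Ls\ge\frac12\sqrt{kL}$ and $L\ge c\min\{k,\ln(1+T/k)\}$. In both cases $Ls\ge c\,\Psi(k,T)$.

Take $L$ disjoint groups of $s^2$ coordinates. In one step, $G$ selects at most one coordinate and replaces it by a fair bit. Each coordinate of group $i$ is selected with probability $p_i=2^{-i-1}s^{-2}$. The total selection probability is less than $1/2$, so $G(x,x)\ge3/4$.

Let $J\in\br L$ and $U\in\{0,\ldots,s-1\}$ be independent and uniform, and set
\[
\tau=2^{J+1}s(s+U).
\]
Then $\tau\le T$ and $1\le\tau p_J<2$. The time $\tau$ determines $(J,U)$, so $H(\tau)=\ln(Ls)$. It suffices to prove that $H(J,U\mid X_0,X_\tau)\le C$.

Condition on $\tau=t$, and consider the indicators that $X_0$ and $X_t$ disagree at the various coordinates. A coordinate with selection probability $p$ disagrees with probability $\frac12(1-(1-p)^t)$. Two distinct indicators, with selection probabilities $p$ and $p'$, have covariance
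\[
\tfrac14\big[(1-p-p')^t-(1-p)^t(1-p')^t\big]\le0 .
\]
So a sum of $b$ distinct indicators has variance at most $b/4$. Let $N_i$ be the number of disagreements in group $i$. The following probability and moment estimates hold conditionally on $(J,U)$.

We estimate $J$ by $\widehat J=\max\{i:N_i\ge s^2/4\}$, with $\max\emptyset=0$. Since $\E N_i\le s^2\tau p_i/2\le s^22^{J-i}$, Markov's inequality gives $\mathbb P(\widehat J\ge J+z)\le8\cdot2^{-z}$ for $z\ge1$. For $i\le J$ we have $\E N_i\ge\frac12(1-e^{-1})s^2>0.3s^2$. For $1\le z\le J$, Chebyshev's inequality therefore gives
\[
\mathbb P(\widehat J\le J-z)\le\mathbb P\Big(\sum_{i=J-z+1}^JN_i<\frac{zs^2}4\Big)\le\frac{100}{z}.
\]
It follows that
\[
\E\ln(1+|\widehat J-J|)\le\sum_{z\ge1}\frac1z\,\mathbb P(|\widehat J-J|\ge z)\le C .
\]
By Lemma \ref{lem:est}, $H(J\mid X_0,X_\tau)\le C$.

We now estimate $U$ when $J$ is known. Let $\lambda=(1-p_J)^{2^{J+1}s}$, which lies in $[e^{-2/s},e^{-1/s}]$. Given $U=a$, the mean of $N_J$ is $\mu_a=\frac{s^2}2(1-\lambda^{s+a})$. These means satisfy
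\[
\mu_{a+1}-\mu_a=\frac{s^2}2\lambda^{s+a}(1-\lambda)\ge\frac{s}{4e^4}.
\]
Let $\widehat U$ index a mean nearest to $N_J$. Then $|\mu_{\widehat U}-\mu_U|\le2|N_J-\mu_U|$, and $\E|N_J-\mu_U|\le s/2$. Hence $\E|\widehat U-U|\le4e^4$, and Lemma \ref{lem:est} gives $H(U\mid J,X_0,X_\tau)\le C$.
\end{proof}

\subsection{Sharpness of the gap and of the support size}

Two of the constructions below separate time scales in the same way. Let $\delta\to0$ through negative powers of two, and put $t_l=\delta^{-2l-1}$. For integers $i\ge1$ and $l\ge0$,
\begin{equation}\label{eq:scales}
(1-\delta^{2i})^{t_l}\longrightarrow
\begin{cases}0,&i\le l,\\ 1,&i>l.\end{cases}
\end{equation}

\begin{theorem}[Lower bounds on the minimax gap]\label{thm:lower}
Let $\mathcal X=\{0,1\}^d$.
\begin{enumerate}
\item If all blocks have size $k\ge3$ and $T\ge1$, then there are a reversible $P$ and a family $\mathcal B\subseteq\{P,\ldots,P^T\}$ with $\Gamma\ge m\ln\Phi(k,T)-Cm$.
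\item In the same setting, there are a lazy reversible $P$ and a family $\mathcal B\subseteq\{P,\ldots,P^T\}$ with $\Gamma\ge m\ln\Psi(k,T)-Cm$.
\item For any partition, there is a finite family of powers of a reversible chain with $\Gamma\ge\sum_j\ln|S_j|-Cm$.
\end{enumerate}
\end{theorem}

\begin{proof}
For item 1, we first note that
\[
\Phi(k,T)\le C\max\big\{\min\{T,k/\ln k\},\ \Psi(k,T)\big\}.
\]
When $T\le k^2$, this follows from $\sqrt{k\ln T}\le Ck/\ln k$. When $T>k^2$, it follows from $\ln T\le2\ln(1+T/k)$. So one of Lemmas \ref{lem:girth} and \ref{lem:scan} provides a pair with $\MI(G,\tau)\ge\ln\Phi(k,T)-C$.

Let $P=G^{\otimes m}$, and let $\mathcal B$ consist of the powers $P^t$ with $t$ in the support of $\tau$. Each of them is factorizable, so $\underline v=0$. With $\w$ the law of $\tau$, Lemma \ref{lem:MI} gives $\overline v\ge f(\w)\ge m\MI(G,\tau)$.

For item 2, a tensor power need not be lazy, so we modify the construction. Take $(G,\tau)$ from Lemma \ref{lem:scan}, and define the symmetric transition matrices
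\[
K_0=4G-3I,\qquad K=\tfrac12(I+K_0),\qquad P=\tfrac12(I+K^{\otimes m}).
\]
Then $P$ is lazy, and each block evolves with transition matrix $(I+K)/2=G$. As before, $\overline v\ge m\MI(G,\tau)$. It remains to show that $\underline v\le Cm$.

Fix $t$. Let $B\sim\operatorname{Bin}(t,1/2)$ and, given $B$, let $B'\sim\operatorname{Bin}(B,1/2)$. Then
\[
P^t=\E\,(K^B)^{\otimes m},\qquad K^B=\E[K_0^{B'}\mid B],\qquad G^t=\E\,K_0^{B'}.
\]
Let $\nu$ be the uniform law on $\{0,1\}^k$. Convexity and data processing give
\[
\D\big(P^t\|(G^t)^{\otimes m}\big)\le m\,\E\,D^\nu_{\mathrm{KL}}(K^B\|G^t)\le m\,\MI(B;B').
\]
The integer-valued variable $B'$ has variance at most $t$, so $H(B')\le\frac12\ln(t+1)+C$. Every atom of $\operatorname{Bin}(b,1/2)$ is at most $(b+1)^{-1/2}$, and $\E\frac1{B+1}\le\frac2{t+1}$. Hence
\[
H(B'\mid B)\ge\tfrac12\E\ln(B+1)\ge\tfrac12\ln\frac{t+1}2 .
\]
Thus $\MI(B;B')\le C$ for every $t$, as required.

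For item 3, let $n=\prod_j|S_j|$. In each step of $P$, the $a$th coordinate of $S_j$ is replaced by a fair bit with probability $\delta^{2an/|S_j|}$, independently over all coordinates. Give equal weights to $P^{t_0},\ldots,P^{t_{n-1}}$. These matrices are factorizable, so $\underline v=0$.

By \eqref{eq:scales}, the limit of $P^{t_l}$ resamples exactly the first $R_j=\lfloor l|S_j|/n\rfloor$ coordinates of $S_j$. For uniform $l$, the variable $R_j$ is uniform on $\{0,\ldots,|S_j|-1\}$. Estimate it by the position of the last coordinate of $S_j$ that has changed, or by $0$ if none has. The mean absolute error is at most $\sum_{z\ge1}2^{-z}=1$. Lemmas \ref{lem:MI} and \ref{lem:est} show that the limiting value of $f$ is at least $\sum_j\ln|S_j|-Cm$. By continuity, a sufficiently small $\delta$ proves the claim.
\end{proof}

For blocks of $k\ge3$ binary coordinates we have $h_j\le2k$. Theorems \ref{thm:gap} and \ref{thm:lower} therefore prove \eqref{eq:main}. They also show that, for any partition of binary coordinates and an unrestricted horizon, the worst gap is $\sum_j\ln|S_j|+O(m)$.

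\begin{corollary}[Support size of approximate equilibria]
Consider $m$ blocks of $k\ge3$ binary coordinates. Every $(P,T)$-family with $P$ reversible admits weights with $f(\w)\ge\overline v-m$ and $\|\w\|_0\le C\,\Phi(k,T)$. For some such family, all weights with $f(\w)\ge\overline v-m$ satisfy $\|\w\|_0\ge c\,\Phi(k,T)$. For lazy chains both statements hold with $\Psi$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:alg}. If $f(\w)\ge\overline v-m$, then Lemma \ref{lem:MI} gives $\ln\|\w\|_0\ge\Gamma/m-1$. The lower bound now follows from Theorem \ref{thm:lower}.
\end{proof}

\begin{remark}
Reversibility is essential. Let $G$ be a cyclic permutation of all of $\{0,1\}^k$, let $P=G^{\otimes m}$, and let $\mathcal B=\{P,\ldots,P^T\}$ with $T\le2^k$. The two endpoints in any block determine the time. Lemma \ref{lem:MI} then gives $\Gamma=m\ln T$, which reaches $d\ln2$.
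\end{remark}

\subsection{Exact equilibria need not be sparse}

\begin{theorem}[Exponentially large support]\label{thm:dense}
For $m$ blocks of $k$ binary coordinates, there are a reversible $P$ and a family of $2^{k-1}+1$ powers of $P$ such that every maximizer of $f$ has full support. The exponents can be taken to be powers of two.
\end{theorem}

\begin{proof}
Passing to an $m$-fold tensor power multiplies $f$ by $m$, so we may take $m=1$. Let $\eta$ be the binary entropy function. For $p\in(0,1)$ and $z\in[0,1]$, define
\[
F_p(z)=(1-p)\,\eta(pz)+p\,\eta((1-p)z)-z\,\eta(p).
\]
This function is strictly concave in $z$ and vanishes at $0$ and $1$. It therefore has a unique maximizer $z(p)\in(0,1)$, which is continuous in $p$. We compute
\[
F_p'(z)=p(1-p)\ln\frac{(1-pz)(1-(1-p)z)}{p(1-p)z^2}-\eta(p).
\]
Thus $F'_{1/2}(2/5)=0$, whereas $F_p'(2/5)/p\to\ln(15/4)-1>0$ as $p\to0$. So $z(p)$ is not constant, and its range contains an interval. With $q=2^{k-1}$, choose $p_1,\ldots,p_q$ such that $z(p_1)>\cdots>z(p_q)$.

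Identify $\{0,1\}^k$ with $\br q\times\{0,1\}$. Under $\pi$, the label $i$ is uniform and the bit is Bernoulli$(p_i)$. The chain $P$ keeps the label $i$ and, with probability $\delta^{2i}$, redraws the bit from Bernoulli$(p_i)$. This chain is reversible. Take $\mathcal B=\{P^{t_0},\ldots,P^{t_q}\}$.

By \eqref{eq:scales}, the limit of $P^{t_l}$ redraws the bit exactly when $i\le l$. By \eqref{eq:f}, the objective $f$ converges uniformly on the simplex to
\[
f_0(\w)=\frac1q\sum_{i=1}^qF_{p_i}(w_i+\cdots+w_q).
\]
All the summands can be maximized at once. The unique maximizer of $f_0$ is
\[
w_0=1-z(p_1),\qquad w_i=z(p_i)-z(p_{i+1})\quad(1\le i<q),\qquad w_q=z(p_q),
\]
and all its entries are positive. The maximum of $f_0$ over the boundary of the simplex is therefore strictly smaller than its global maximum. By uniform convergence, the same holds for $f$ when $\delta$ is small.
\end{proof}

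\begin{remark}
The chains in Theorems \ref{thm:lower} and \ref{thm:dense} can be made irreducible and aperiodic. Replace $P$ by $(1-\varepsilon)P+\frac\varepsilon2(I+\Pi)$, where every row of $\Pi$ is $\pi$. This preserves reversibility and laziness. Since $f$ is jointly continuous, the conclusions persist for small $\varepsilon$.
\end{remark}

\end{document}
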